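# Sharp Test-Time Scaling Laws for In-Context Regression at Every Reasoning Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time scaling spends inference compute on longer chains of thought (CoTs). For a linear transformer trained on in-context weight prediction in dimension $d$, Javanmard, Mirzasoleiman and Mirrokni bounded the error after $k$ steps when the test prompt has $\Omega(k^2d)$ well-conditioned examples. Later work computed the error for isotropic features as $d\to\infty$. We determine the error for all training and test covariances, dimensions, prompt lengths and depths. It equals an explicit one-dimensional maximum, up to a polynomial factor that does not depend on the covariances. The formula has three consequences. First, it gives the rate of test-time scaling and the exact threshold for overthinking. Without distribution shift, this threshold is never crossed if the test prompt is at least as long as the training prompts. Second, the expected error has a floor that no amount of test-time compute removes, and we identify the order of its exponent. Finally, we find the training task that attains the best possible rate whenever one exists. It is strictly harder than any anisotropic target.

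## 1 Introduction

Language models often reason better when they generate more intermediate steps (Snell et al., 2024; Muennighoff et al., 2025), but long chains can also lower accuracy (Su et al., 2025). Javanmard et al. (2025) study both effects in a tractable model. A transformer is trained on regression prompts with $n$ examples and feature covariance $\Lambda$. It then reasons for $k$ steps on a test prompt with $m$ examples and covariance $\Sigma$. Each step is a gradient step preconditioned by a learned matrix $\Gamma^{-1}$.

Their scaling law (Theorem 3.4 there) takes $\Sigma=\Lambda$, with eigenvalues bounded above and below, and $m=\Omega(k^2d)$. It bounds the expected squared error by
$$
\operatorname{tr}\big((I-\Gamma^{-1}\Lambda)^{2k}\big)\,\big(1+O(k\sqrt{d/m})\big). \tag{1.1}
$$
For prompts of length $O(d)$ this covers only boundedly many steps, and it excludes ill-conditioned tasks. Three questions remain:

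- $(i)$ How does the error depend on $k$ for general covariances and prompt lengths?
- $(ii)$ When exactly does more thinking hurt, and how far can it reduce the error?
- $(iii)$ Which training task gives the fastest scaling on a given target?

Our **main contributions**, in the order in which they appear, are as follows.

- $(a)$ In Section 3.2 we prove a two-sided scaling law for all $\Lambda,\Sigma\succ0$, all $d,n,k\ge1$ and all $m\ge2$ (Theorem 3.1). It determines the logarithm of the error up to an additive $O(\log(mndk))$. We also show that the main term of (1.1) is always a *lower* bound, and we give a condition for its accuracy that needs no eigenvalue bounds.
- $(b)$ In Section 3.3 we derive the rate per step, the probability that the chain diverges, and the smallest error attainable at any depth.
- $(c)$ In Section 4 we show that no training task gives a rate better than $2\sqrt{md}/(m+d)$, and we characterize the task that attains it.

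## 2 Related Work

Huang et al. (2025) showed that a one-layer transformer with CoT learns multi-step gradient descent for in-context weight prediction. The matrix $\Gamma$ comes from the one-step analysis of Zhang et al. (2024). Apart from Javanmard et al. (2025), the closest work is Takanami and Pehlevan (2026). They take isotropic features and $m=n$, let $d\to\infty$ with $m/d=\alpha$ and $k$ fixed, and then let $k\to\infty$. For noiseless population training and $\alpha>1$, their error per coordinate has order $k^{-3/2}(2\sqrt\alpha/(1+\alpha))^{2k}$. Their rate is a special case of ours. Their order of limits does not see the error floor of Corollary 3.6, which is caused by rare prompts. On the other hand, they obtain the polynomial prefactor and treat finite training sets, which we do not. Other recent work considers post-training data (Javanmard et al., 2026) and learned momentum (Cai and Cao, 2026).

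Our proof needs the tails of both extreme eigenvalues of a Wishart matrix. The large deviation rate for general covariance was derived by Maillard (2021) and proved by Husson and McKenna (2024), in the proportional limit with a convergent population spectrum and no outliers. Our function $J$ is the finite-size form of their rate. We need estimates that are uniform in the size, the spectrum and the deviation, and we prove them from four known ideas:

- the Kac–Rice change of variables for a singular triple (see Takayama et al., 2020);
- a duality formula for characteristic polynomials, of the kind surveyed by Forrester (2025);
- the barrier method of Batson et al. (2012) and Marcus et al. (2014);
- a capacity argument in the style of Gurvits (2008).

## 3 In-context Learning

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

### 3.1 Weight prediction with linear self-attention

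We use the model of Javanmard et al. (2025). A training prompt contains $n$ pairs with $x_i\sim\mathsf N(0,\Lambda)$ and $y_i=\langle w,x_i\rangle$, where $w\sim\mathsf N(0,I_d)$. An example is the token $(x_i,y_i,0,0)$, and an estimate $\hat w$ is the token $(0,0,\hat w,1)$. If $E$ has the tokens as columns and contains $N$ examples, the layer outputs $E+VEE^\top WE/N$. The next estimate is the third block of the last column.

By their Theorem 3.1, gradient descent on the one-step population loss converges from a suitable initialization to a global minimizer. Up to a rescaling that does not affect the output, its nonzero blocks are $W_{13}=I$, $W_{24}=-1$ and $V_{31}=-\Gamma^{-1}$, where
$$
\Gamma=\Big(1+\frac1n\Big)\Lambda+\frac{\operatorname{tr}\Lambda}{n}I .
$$
We study this trained model.

A test prompt has $m\ge2$ examples with features drawn from $\mathsf N(0,\Sigma)$ and weight vector $w_{\rm test}\sim\mathsf N(0,I_d)$. Let $\hat\Sigma=\frac1m\sum_i x_ix_i^\top$. The model starts from $w_0=0$ and appends each estimate to the prompt, which gives
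$$w_{i+1}=w_i-\Gamma^{-1}\hat\Sigma(w_i-w_{\rm test}).$$
The error after $k$ updates is therefore
$$
R_k:=\mathbb E\|w_k-w_{\rm test}\|^2=\mathbb E\big\|(I-\Gamma^{-1}\hat\Sigma)^k\big\|_F^2 .
$$

### 3.2 Test-time scaling at every depth

Let $a_1,\dots,a_d>0$ be the eigenvalues of $\Gamma^{-1}\Sigma$, with extremes $a_{\min}$ and $a_{\max}$. Define
$$
\psi(s)=s+\frac sm\sum_{i=1}^d\frac{a_i}{s-a_i},\qquad
\mu_+=\min_{s>a_{\max}}\psi(s),\qquad \mu_-=\sup_{0<s<a_{\min}}\psi(s).
$$
These are the usual Marchenko–Pastur edges (Silverstein and Choi, 1995), with $\mu_-=0$ when $m\le d$. For $x\ge0$ let $J=J_++J_-$, where
$$
J_+(x)=\frac m2\int_{a_{\max}}^\infty\big(x-\psi(s)\big)_+\frac{ds}{s^2},\qquad
J_-(x)=\frac m2\int_0^{a_{\min}}\big(\psi(s)-x\big)_+\frac{ds}{s^2}.
$$
The function $J$ is convex and vanishes exactly on $[\mu_-,\mu_+]$.

**Theorem 3.1.** *Let $L=m+d+k$ and*
$$
F_k:=\max_{x\ge0}\ |1-x|^{2k}e^{-J(x)} .
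$$
*For all $\Lambda,\Sigma\succ0$, all $d,n,k\ge1$ and all $m\ge2$,*
$$
L^{-C}F_k\ \le\ R_k\ \le\ (n+2)\,L^{C}F_k .
$$

To read the formula, note that an eigenvalue $x$ of $\Gamma^{-1}\hat\Sigma$ multiplies the squared error in its direction by $|1-x|^2$ at each step. The next proposition shows that such an eigenvalue occurs with probability about $e^{-J(x)}$. Write $\mu_{\max}$ and $\mu_{\min}$ for the extreme eigenvalues of $\Gamma^{-1}\hat\Sigma$, and let $K=m+d$.

**Proposition 3.2.** *For every $y\ge1$ and $x=y\mu_+$,*
$$
(Ky)^{-C}e^{-J(x)}\le\mathbb P(\mu_{\max}\ge x)\le K^Ce^{-J(x)} .
$$
*If $m>d$ and $x=\mu_-/y$, the same bounds hold for $\mathbb P(\mu_{\min}\le x)$.*

For very short chains the polynomial factor matters, so we add a multiplicative estimate. Let $r_\Lambda=\operatorname{tr}\Lambda/\|\Lambda\|_{\rm op}$.

**Proposition 3.3.** *Let $\Sigma=\Lambda$, $T_k=\operatorname{tr}((I-\Gamma^{-1}\Lambda)^{2k})$ and $\delta=k\big(n/\sqrt{r_\Lambda m}+n/m\big)$. Then $R_k\ge T_k$. If $\delta\le c$, then also $R_k\le(1+C\delta)T_k$.*

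**Remark (Comparison with the earlier law).** For well-conditioned $\Lambda$ and $n=O(d)$, Proposition 3.3 recovers (1.1). Some restriction on $n$ is necessary. For $\Lambda=I$, a direct computation gives
$$\frac{R_1}{T_1}=1+\frac{n^2}{m(d+1)},$$
so the constant in (1.1) cannot be uniform in $n$.

### 3.3 Hardness and overthinking

Let $\rho=\max\{1-\mu_-,\ \mu_+-1\}$. Following Javanmard et al. (2025), the hardness of a task is $\mathsf{Hard}(\Lambda)=\operatorname{tr}\Lambda/\lambda_{\min}(\Lambda)$, which we abbreviate to $H$.

**Corollary 3.4.** *Let $m>d$ and $\bar\rho=\min\{\rho,1\}$. For $k\le\bar\rho(m-d)/32$,*
$$
\Big|\frac{\log R_k}{2k}-\log\rho\Big|\le C\Big(\frac{\log(nL)}{k}+\frac{k}{\bar\rho^{\,2}(m-d)}\Big).
$$
*Moreover $\rho\ge\sqrt{d/m}$. If $\Sigma=\Lambda$, then*
$$
\frac{1+H}{n+1+H}\le\rho\le\frac{1+H}{n+1+H}+3\sqrt{\frac dm}.
$$

In particular, $R_k^{1/2k}=(1+o(1))\rho$ whenever $m\ge2d$ and $\log(mn)\ll k\ll d$. The ratio $(1+H)/(n+1+H)$ is the rate in Corollary 3.5 of Javanmard et al. (2025). It has the right order only until $n$ reaches about $H\sqrt{m/d}$. Beyond that point, longer training prompts improve $\rho$ by at most a constant factor.

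We say that the chain *diverges* if $\|w_k-w_{\rm test}\|\to\infty$, and we denote the probability of this event by $p_{\rm div}$.

**Corollary 3.5.**

1. *If $\mu_+\le2$, then $\log p_{\rm div}=-J(2)+O(\log(K/\mu_+))$.*
2. *If $\mu_+>2$, then $p_{\rm div}\ge1-K^C\exp\big(-\frac m4(1-\sqrt{2/\mu_+})^2\big)$.*
3. *If $\Sigma\preceq\beta\Lambda$, then $\mu_+<\beta(1+n/m)$. In particular, if $\Sigma=\Lambda$ and $m\ge(1+\varepsilon)n$ with $0<\varepsilon\le1$, then $p_{\rm div}\le K^Ce^{-c\varepsilon^2m}$ for every $\Lambda$.*

The threshold $m=n$ in part 3 is sharp. Take $\Sigma=\Lambda=I$, $n=\alpha m$ and $d=\alpha^2m$ with $\alpha>1$. Then $\mu_+\to1+\alpha>2$ as $m\to\infty$, so $p_{\rm div}\to1$.

Rare prompts limit the expected error even when a typical chain converges.

**Corollary 3.6.** *Let $\Sigma=\Lambda$ and $m\ge25d$, and put*
$$
k_*=\frac{m(n+1+r_\Lambda)}{n},\qquad m_*=\frac{m(n+1+r_\Lambda)}{n+1+H}.
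$$
*There is an absolute constant $c_0>0$ such that:*

1. *$R_k\ge K^{-C}e^{-Cm_*}$ for every $k$;*
2. *$R_k\le(n+2)K^Ce^{-cm_*}$ for $c_0k_*\le k\le2c_0k_*$;*
3. *$R_k\ge L^{-C}2^k$ for $k\ge3k_*$.*

**Remark (What test-time compute cannot replace).** Up to polynomial factors, the best error over all depths is $e^{-\Theta(m_*)}$. When $r_\Lambda\le n\le H$, the exponent is of order $mn/H$. Longer chains can thus compensate for shorter training prompts only down to an error floor that depends on $n$.

## 4 Task selection for training

We now fix the target $\Sigma$ and choose the training covariance to minimize the rate $\rho$.

**Theorem 4.1.** *Let $\gamma=d/m<1$. For every $\Lambda\succ0$ and every $n$,*
$$\rho\ge\frac{2\sqrt\gamma}{1+\gamma},$$
*with equality if and only if $\Gamma=(1+\gamma)\Sigma$. A training task attaining equality exists if and only if $\mathsf{Hard}(\Sigma)<n+d+1$. It is then unique and given by*
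$$
\Lambda_*=\frac{n(1+\gamma)}{n+1}\Big(\Sigma-\frac{\operatorname{tr}\Sigma}{n+d+1}I\Big),\qquad
\mathsf{Hard}(\Lambda_*)=\frac{(n+1)\,\mathsf{Hard}(\Sigma)}{n+d+1-\mathsf{Hard}(\Sigma)} .
$$
*In particular, $\Lambda_*$ is strictly harder than $\Sigma$ unless $\Sigma$ is a multiple of $I$.*

Training on finite prompts adds a multiple of the identity to the preconditioner. The optimal task cancels this term by making the weak directions of the target weaker still. Thus training on the target itself, which is optimal for the surrogate objective of Javanmard et al. (2025), is in general not optimal for the rate.

## 5 Conclusion

We determined the test-time error of the trained linear transformer, up to polynomial factors, for arbitrary covariances and at every depth. The formula gives the scaling rate, the overthinking threshold, the error floor and the best training task.

Some limitations remain. We do not identify the polynomial prefactor, so Theorem 3.1 says little when $|\log F_k|=O(\log(nL))$ and Proposition 3.3 does not apply. The analysis assumes Gaussian features, noiseless labels and population training. The proof of Theorem 3.1 works for any positive definite $\Gamma$, with $n+2$ replaced by its condition number. It does not cover the nonsymmetric preconditioners that can arise from mixing non-commuting tasks.

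## A Proofs of Theorems and Technical Lemmas

Let $M=\Gamma^{-1/2}\hat\Sigma\,\Gamma^{-1/2}$ and $A=\operatorname{diag}(a_i)$. The spectrum of $M$ is distributed as that of $\frac1mA^{1/2}ZZ^\top A^{1/2}$, where $Z$ is a $d\times m$ standard Gaussian matrix. Put $h(y)=y-1-\log y$.

### A.1 Proof of Theorem 3.1

We use Proposition 3.2 and the following elementary lemma.

**Lemma A.1.**

1. *$a_{\max}(1+1/m)\le\mu_+\le a_{\max}(1+\sqrt{d/m})^2$. If $m>d$, then $a_{\min}(1-\sqrt{d/m})^2\le\mu_-\le a_{\min}$.*
2. *$J(yx)\ge J(x)+\frac m2h(y)$ for $x\ge\mu_+$ and $y\ge1$. Also $J(yx)\ge J(x)+\frac{m-d}4h(y)$ for $0<x\le\mu_-$ and $0<y\le1$.*
3. *$0\le J_+'(x)\le m/(2a_{\max})$ and $-m/(2x)\le J_-'(x)\le0$.*

**Reduction.** We have $(I-\Gamma^{-1}\hat\Sigma)^k=\Gamma^{-1/2}Q\Gamma^{1/2}$ with $Q=(I-M)^k$ symmetric. In an eigenbasis of $\Gamma$, with eigenvalues $g_i$, the squared Frobenius norm of this matrix is
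$$\frac12\sum_{i,j}Q_{ij}^2\Big(\frac{g_i}{g_j}+\frac{g_j}{g_i}\Big).$$
All $g_i$ lie between $\operatorname{tr}\Lambda/n$ and $(n+2)\operatorname{tr}\Lambda/n$. Hence
$$
\mathbb E\operatorname{tr}(I-M)^{2k}\le R_k\le(n+2)\,\mathbb E\operatorname{tr}(I-M)^{2k}. \tag{A.1}
$$
It therefore suffices to show that $\mathbb EY^{2k}$ is within a factor $L^C$ of $F_k$, where $Y=\|I-M\|_{\rm op}$.

Clearly $F_k\ge\rho^{2k}$. Lemma A.1(1) gives $2\rho\ge\mu_+-\mu_-\ge\mu_+/(m+1)$. Since also $1\le\rho+\mu_+$, we get $\max\{1,\mu_+\}\le(2m+3)\rho$. For $x=y\mu_+$ with $y\ge1$, it follows that $|1-x|\le(2m+3)y\rho$, while $J(x)\ge h(y)$. So there is $y_0=L^{C}$ such that
$$
|1-x|^{2k}e^{-J(x)}\le\rho^{2k}e^{-y/2}\qquad\text{for }x=y\mu_+,\ y\ge y_0. \tag{A.2}
$$

**Upper bound.** Write
$$\mathbb EY^{2k}\le\rho^{2k}+2k\int_\rho^\infty r^{2k}\,\mathbb P(Y>r)\,\frac{dr}r .$$
For $r>\rho$ we have $1+r>\mu_+$ and $1-r<\mu_-$. The event $\mu_{\min}<1-r$ is empty unless $r<1$, and in that case $m>d$. Proposition 3.2 therefore gives $r^{2k}\mathbb P(Y>r)\le2K^CF_k$.

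Let $r_0=\max\{1,y_0\mu_+\}\le L^C\rho$. The range $[\rho,r_0]$ contributes at most $L^CF_k$. For $r>r_0$ only $\mu_{\max}$ matters. Substitute $y=(1+r)/\mu_+$, so that $dr/r\le2\,dy/y$. By Proposition 3.2 and (A.2), this range contributes at most $L^C\rho^{2k}$.

**Lower bound.** Since $J=0$ on $[\mu_-,\mu_+]$, there is a maximizer $x^*$ for $F_k$ with either $x^*\ge\max\{1,\mu_+\}$ or $x^*\le\min\{1,\mu_-\}$.

In the first case, (A.2) forces $x^*\le y_0\mu_+$. Hence
$$\mathbb EY^{2k}\ge(x^*-1)^{2k}\,\mathbb P(\mu_{\max}\ge x^*)\ge L^{-C}F_k .$$

In the second case $\rho^{2k}\le F_k\le1$, so $\mu_+\le2$. There are two subcases.

- If $m>d$, put $x=\max\{x^*,\min\{\mu_-,1/(4k)\}\}$. Then $J(x)\le J(x^*)$, $(1-x)^{2k}\ge\frac12(1-x^*)^{2k}$ and $1\le\mu_-/x\le8k$. Hence $\mathbb EY^{2k}\ge(1-x)^{2k}\,\mathbb P(\mu_{\min}\le x)\ge L^{-C}F_k$.
- If $m\le d$, then $a_{\max}\le2\le m$ gives $\mu_{\min}\le\lambda_{\min}(ZZ^\top)$. This is at most the squared distance from the first row of $Z$ to the span of the other rows, which is $0$ for $m<d$ and $\chi_1^2$ for $m=d$. So $\mathbb P(\mu_{\min}\le1/(4k))\ge c/\sqrt k$, and $\mathbb EY^{2k}\ge cF_k/\sqrt k$. ∎

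#### A.1.1 Proof of Lemma A.1

The function $\psi$ is strictly convex on $(a_{\max},\infty)$ and strictly concave on $(0,a_{\min})$. On both intervals $\psi(s)/s$ is decreasing. On the first interval $\psi(s)\ge s+a_{\max}/m$, and on the second $\psi(s)<s$.

These two inequalities give the lower bound on $\mu_+$ and the upper bound on $\mu_-$. If all $a_i$ equal $a$, then $\mu_\pm=a(1\pm\sqrt{d/m})^2$, where $m>d$ is needed for $\mu_-$. The other bounds in part 1 follow because $\psi$ increases with each $a_i$ on both intervals.

For $x\ge\mu_+$, let $s_0$ be the largest solution of $\psi(s)=x$. On $[s_0,ys_0]$ we have $x\le\psi(s)\le xs/s_0$. Therefore
$$
J(yx)-J(x)\ge\frac m2\int_{s_0}^{ys_0}\Big(yx-\frac{xs}{s_0}\Big)\frac{ds}{s^2}=\frac{mx}{2s_0}h(y),
$$
and $x\ge s_0$.

For $0<x\le\mu_-$, take the smallest positive solution $s_0$. On $[ys_0,s_0]$ we have $xs/s_0\le\psi(s)\le x$, which gives the same bound $\frac{mx}{2s_0}h(y)$. Here $\psi'(s_0)\ge0$, that is, $\sum_ia_i^2/(a_i-s_0)^2\le m$. By Cauchy–Schwarz,
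$$\frac{mx}{s_0}=m-\sum_i\frac{a_i}{a_i-s_0}\ge m-\sqrt{md}\ge\frac{m-d}2 .$$

Part 3 follows by differentiating under the integral. For $J_-$, note that $\psi(s)>x$ forces $s>x$. ∎

### A.2 Proof of Proposition 3.2

Let $\varrho$ be the mean density of the positive eigenvalues of $M$, so that $\int_{\mathcal B}\varrho$ is the expected number of them in $\mathcal B$. Let $\kappa=a_{\max}/a_{\min}$.

**Lemma A.2.** *Let $y>1$. If $x=y\mu_+$, or if $m>d$ and $x=\mu_-/y$, then*
$$
K^{-C}y^{-1}e^{-J(x)}\le x\varrho(x)\le K^C\log(2\kappa)\,e^{-J(x)} .
$$

**Lower bounds.** An interval contains an eigenvalue with probability at least $\frac1d\int\varrho$, where the integral is over that interval. Use $[x,x+a_{\max}/m]$ for $\mu_{\max}$ and $[x(1-1/m),x]$ for $\mu_{\min}$. On these intervals $J\le J(x)+1$ by Lemma A.1(3). Their lengths are at least $K^{-C}x/y$ by Lemma A.1(1). The lower bounds now follow from Lemma A.2.

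**Upper bounds.** Suppose first that $\kappa\le2d$. Integrating Lemma A.2 and using Lemma A.1(2) gives
$$
\mathbb P(\mu_{\max}\ge x)\le K^Ce^{-J_+(x)},\qquad \mathbb P(\mu_{\min}\le x)\le K^Ce^{-J_-(x)} .
$$
These inequalities hold for all $x>0$, because they are trivial where the exponent vanishes.

For general $\kappa$ we modify $A$, noting that the eigenvalues of $M$ increase with each $a_i$.

- For $\mu_{\max}$, replace $a_i$ by $\max\{a_i,a_{\max}/(2d)\}$. This raises $\psi$ on $(a_{\max},\infty)$ by at most $a_{\max}/m$, so it lowers $J_+$ by at most $1/2$.
- For $\mu_{\min}$, replace $a_i$ by $\min\{a_i,2d\,a_{\min}\}$. Since $\psi(s)=s-\frac{sd}m-\frac{s^2}m\sum_i\frac1{a_i-s}$, this lowers $\psi$ on $(0,a_{\min})$ by at most $s^2/(ma_{\min})$. So it lowers $J_-$ by at most $1/2$.

Both modified matrices have $\kappa\le2d$, which completes the proof. ∎

#### A.2.1 Proof of Lemma A.2

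We call $x>\mu_+$ the *right case* and $0<x<\mu_-$ the *left case*. Put $D=mxA^{-1}=\operatorname{diag}(D_i)$ and
$$
S(\tau)=\log\big|e^\tau\tau^{-m}\det(D-\tau I)\big|,\qquad\tau\in\mathbb C\setminus\{0\}.
$$

**Step 1: two critical points.** For real $t$,
$$S'(t)=1-\frac mt-\sum_i\frac1{D_i-t}=1-\frac{\psi(mx/t)}x .$$
In the right case, $S'$ has exactly two zeros $t_1<t_2$ in $(0,D_{\min})$, and we set $\mathcal T=(0,t_2]$. In the left case, it has exactly two zeros $t_2<t_1$ in $(D_{\max},\infty)$, and we set $\mathcal T=[t_2,\infty)$. The sign pattern of $S'$ and the substitution $t=mx/s$ give, in both cases,
$$
S(t_2)-S(t_1)=2J(x),\qquad S(t)\ge S(t_1)\ \text{ for }t\in\mathcal T. \tag{A.3}
$$
Subtracting the equations $t_jS'(t_j)=0$, and then using $|D_i-t_1|>|D_i-t_2|$, we obtain
$$
\sum_i\frac{D_i}{(D_i-t_1)(D_i-t_2)}=1,\qquad\sum_i\frac{D_i}{(D_i-t_1)^2}\le1. \tag{A.4}
$$
Now $|D_i-t_1e^{\mathrm i\theta}|^2=(D_i-t_1)^2+2D_it_1(1-\cos\theta)$. Together with $\log(1+z)\le z$ and (A.4), this yields
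$$
S(\tau)\le S(t_1)\quad\text{for }|\tau|=t_1. \tag{A.5}
$$
We also have $t_1\le2m+d$. In the left case $t_1<m$. In the right case, (A.4) and Cauchy–Schwarz give $t_1=m+\sum_it_1/(D_i-t_1)\le m+\sqrt{dt_1}$.

**Step 2: an exact formula.** For a unit vector $u$, let $q=q(u)=u^\top D^{-1}u$, and let $D_u$ be the compression of $D$ to $u^\perp$. By Cramer's rule,
$$
\det(D_u-\tau I)=\det(D-\tau I)\sum_i\frac{u_i^2}{D_i-\tau},\qquad\det D_u=q\det D. \tag{A.6}
$$
Let $\ell=m-1$ and $\Delta(u)=\mathbb E|\det(D_u-GG^\top)|$, where $G$ is a $(d-1)\times\ell$ standard Gaussian matrix. We claim that
$$
x\varrho(x)=\frac{c_m}{(2\pi)^{d/2}\sqrt{\det D}}\int_{\mathbb S^{d-1}}e^{-u^\top Du/2}\,q^{-(m+1)/2}\Delta(u)\,du,\qquad c_m=\frac{|\mathbb S^{m-1}|}{4(2\pi)^{(m-1)/2}}. \tag{A.7}
$$

To prove this, note that $2x\varrho(x)$ is the mean density at $1$ of the singular values of $X=D^{-1/2}Z$. Write $X=\sigma uv^\top+X'$, where $\sigma>0$, $u$ and $v$ are unit vectors, $X'v=0$ and $X'^\top u=0$. Almost surely, each positive singular value has exactly two such representations.

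Moving $u$ by $\xi\perp u$ and $v$ by $\eta\perp v$ changes the two off-diagonal blocks of $X$ by $\sigma\xi-X'\eta$ and $\sigma\eta-X'^\top\xi$. At $\sigma=1$ the Jacobian is therefore $|\det(I_{u^\perp}-X'X'^\top)|$. At such a point the density of $X$ is
$$
(2\pi)^{-md/2}(\det D)^{m/2}\exp\big(-\tfrac12u^\top Du-\tfrac12\operatorname{tr}(X'^\top D_uX')\big).
$$
Apply the area formula and substitute $X'=D_u^{-1/2}G$. The integral over $X'$ contributes
$$(2\pi)^{(d-1)\ell/2}(\det D_u)^{-(m+1)/2}\Delta(u),$$
and the integral over $v$ contributes $|\mathbb S^{m-1}|$. With (A.6), this proves (A.7).

**Step 3: three estimates.** For $\nu>0$ define
$$
\Theta(\nu)=\frac{\nu^{m/2}}{(2\pi)^{d/2}\sqrt{\det D}}\int_{\mathbb S^{d-1}}e^{-u^\top Du/2-\nu q/2}\,du .
$$

**Lemma A.3.** *For all $\nu>0$, $\ \Theta(\nu)\le d\,e^{-(S(t_1)+S(t_2))/2}$. Moreover $\Theta(t_1t_2)\ge c\,e^{-(S(t_1)+S(t_2))/2}$.*

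In the next two lemmas, $B\succ0$ is a $p\times p$ matrix, $G$ is a $p\times\ell$ standard Gaussian matrix, and $U(\tau)=\log|e^\tau\tau^{-\ell}\det(B-\tau I)|$.

**Lemma A.4.** *For every $t>0$,*
$$\mathbb E\det(B-GG^\top)^2\le\tfrac43\,\ell!\,(\ell+2)!\max_{|\tau|=t}e^{2U(\tau)}.$$

**Lemma A.5.** *Suppose that either (a) $0<t_*<\lambda_{\min}(B)$ and $U'(t_*)\ge0$, or (b) $t_*>\lambda_{\max}(B)$ and $U'(t_*)\le0$. Then*
$$|\mathbb E\det(B-GG^\top)|\ge(\ell/e)^\ell e^{U(t)}$$
*for some $t\in[\ell,t_*]$ in case (a), and for some $t\ge t_*$ in case (b).*

**Step 4: the upper bound.** Take $B=D_u$. On the circle $|\tau|=t_1$, (A.4) gives $|D_i-\tau|\ge|D_i-t_1|\ge\sqrt{D_i}$. By (A.5), (A.6) and Cauchy–Schwarz, $e^{U(\tau)}\le t_1e^{S(t_1)}\sqrt q$ on this circle. Lemma A.4 now gives
$$
\Delta(u)\le2\,m!\,(2m+d)\,e^{S(t_1)}\sqrt q .
$$
Cover the range of $q$ by at most $Cm\log(2\kappa)$ intervals of the form $[q_j,(1+1/m)q_j]$. On such an interval, with $\nu=m/q_j$,
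$$q^{-m/2}\le\sqrt e\,(e\nu/m)^{m/2}e^{-\nu q/2}.$$
Inserting both estimates in (A.7),
$$
x\varrho(x)\le K^C\log(2\kappa)\;c_m\,m!\,(e/m)^{m/2}\,e^{S(t_1)}\sup_\nu\Theta(\nu).
$$
By Stirling's formula, $c_m$ is within a factor $m^C$ of $(e/m)^{m/2}$. Lemma A.3 and (A.3) give the upper bound.

**Step 5: the lower bound.** For $B=D_u$ and $t\in\mathcal T$, (A.6) gives
$$
U(t)=S(t)+\log\sum_iu_i^2\frac{t}{|D_i-t|}.
$$
The last term increases with $t$ in the right case and decreases in the left case. The eigenvalues of $D_u$ lie in $[D_{\min},D_{\max}]$. So Lemma A.5 applies with $t_*=t_1$, and it produces a point $t\in\mathcal T$. At this point the sum is at least $\ell q\ge q$ in the right case and at least $1$ in the left case. By (A.3),
$$
q^{-(m+1)/2}\Delta(u)\ge(\ell/e)^\ell e^{S(t_1)}q^{-j/2},
$$
where $j=m-1$ in the right case and $j=m+1$ in the left case.

Take $\nu=t_1t_2$. The inequality $\log z\le z-1$ gives $q^{-j/2}\ge(e\nu/j)^{j/2}e^{-\nu q/2}$. By (A.7), Stirling's formula and Lemma A.3,
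$$
x\varrho(x)\ge c_m(\ell/e)^\ell(e/j)^{j/2}\nu^{(j-m)/2}e^{S(t_1)}\Theta(\nu)\ge K^{-C}\nu^{(j-m)/2}e^{-J(x)} .
$$
In the right case $\nu^{-1/2}\ge a_{\max}/(mx)$, and in the left case $\nu^{1/2}\ge mx/a_{\min}$. By Lemma A.1(1), both are at least $K^{-C}/y$. ∎

#### A.2.2 Proof of Lemma A.3

Call a pair of complex numbers $\tau,\tau'$ *admissible* if $\tau+\tau'$ is real, $\tau\tau'=\nu$, and
$$\omega_i:=\frac{D_i}{(D_i-\tau)(D_i-\tau')}\in(0,\infty)\quad\text{for all }i.$$
Then $D_i+\nu/D_i=\omega_i^{-1}+\tau+\tau'$, and so
$$
\Theta(\nu)=f(1)\,e^{-(S(\tau)+S(\tau'))/2}, \tag{A.8}
$$
where $f$ is the density of $\|g\|$ for $g\sim\mathsf N(0,\operatorname{diag}(\omega_i))$. The function $f(r)/r^{d-1}$ is decreasing. Hence $1\ge\int_0^1f\ge f(1)/d$.

For the upper bound, it remains to find an admissible pair with $S(\tau)+S(\tau')\ge S(t_1)+S(t_2)$.

- If $\sqrt\nu\in\mathcal T$, take $\tau=t_2$ and $\tau'=\nu/t_2\in\mathcal T$, and use (A.3).
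- Otherwise $t_2$ lies strictly between $t_1$ and $\sqrt\nu$. Apply the maximum modulus principle to $e^\tau\tau^{-m}\det(D-\tau I)$ on the annulus bounded by the circles of radii $t_1$ and $\sqrt\nu$. On the first circle $S\le S(t_1)<S(t_2)$, by (A.5). So some $\tau$ with $|\tau|=\sqrt\nu$ has $S(\tau)\ge S(t_2)$. Take $\tau'=\bar\tau$.

For the lower bound, use the pair $(t_1,t_2)$. By (A.4) we have $\sum_i\omega_i=1$, and we must show that $f(1)\ge c$. The centered variable $\zeta=\|g\|^2-1$ satisfies $\mathbb E\zeta^4\le15(\mathbb E\zeta^2)^2$. By Cauchy–Schwarz and Hölder,
$$
\mathbb P(\pm\zeta>0)\ge\frac{(\mathbb E|\zeta|)^2}{4\,\mathbb E\zeta^2}\ge\frac{(\mathbb E\zeta^2)^2}{4\,\mathbb E\zeta^4}\ge\frac1{60}.
$$
So $\Phi(r)=\mathbb P(\|g\|\le r)$ satisfies $\frac1{60}\le\Phi(1)\le\frac{59}{60}$. Markov's inequality gives $\Phi(11)\ge\frac{120}{121}$. By Prékopa's theorem that marginals of log-concave functions are log-concave, $\Phi$ is log-concave. Therefore
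$$f(1)\ge\Phi(1)\,\frac{\log\Phi(11)-\log\Phi(1)}{10}\ge c .\qquad∎$$

#### A.2.3 Proof of Lemma A.4

We may assume that $B$ is diagonal. Let $P(\tau)=\det(B-\tau I)$, and write $[\cdot]$ for coefficient extraction. We show that
$$
\mathbb E\det(B-GG^\top)^2=\frac{\ell!\,(\ell+2)!}{12}\,\big[(\tau\tau')^{\ell+2}\big]\,(\tau-\tau')^4e^{\tau+\tau'}P(\tau)P(\tau'). \tag{A.9}
$$
The lemma then follows from Cauchy's estimate on $|\tau|=|\tau'|=t$, where $|\tau-\tau'|^4\le16t^4$.

Expand
$$\det(B-GG^\top)=\sum_{\mathcal I}(-1)^{|\mathcal I|}g_{\mathcal I}\prod_{i\notin\mathcal I}B_i,$$
where $g_{\mathcal I}$ is the Gram determinant of the rows of $G$ indexed by $\mathcal I$. By Gram–Schmidt, $g_{\mathcal I}$ is a product of independent variables $\chi^2_\ell,\chi^2_{\ell-1},\dots$.

Let $|\mathcal I\cap\mathcal I'|=r\le\ell$ and $b=\ell-r$. Processing the common rows first gives
$$
\mathbb E\,g_{\mathcal I}g_{\mathcal I'}=(\ell)_r(\ell+2)_r\,(b)_{|\mathcal I|-r}(b)_{|\mathcal I'|-r},
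$$
where $(\cdot)_r$ is the falling factorial. Sum over all pairs with a given intersection and a given symmetric difference of size $j$. By Vandermonde's identity, the corresponding monomial in the $B_i$ has coefficient $(-1)^j(\ell)_r(\ell+2)_r(2b)_j$.

In $P(\tau)P(\tau')=\prod_i\big(B_i^2-B_i(\tau+\tau')+\tau\tau'\big)$, the same monomial has coefficient $(-1)^j(\tau+\tau')^j(\tau\tau')^r$. By homogeneity,
$$
\big[(\tau\tau')^{b+2}\big](\tau-\tau')^4(\tau+\tau')^je^{\tau+\tau'}
=\frac{(2b)_j}{(2b)!}\left(6\binom{2b}{b}-8\binom{2b}{b+1}+2\binom{2b}{b+2}\right)=\frac{12\,(2b)_j}{b!\,(b+2)!}.
$$
So the coefficients on the two sides of (A.9) agree. For $r>\ell$ both vanish. ∎

#### A.2.4 Proof of Lemma A.5

If $p=0$, take $t=\ell$. Otherwise let $f_0(z)=\det(B+zI)$ and $f_{j+1}=f_j-f_j'$. These polynomials are real-rooted by Rolle's theorem. Integrating out the columns of $G$ one at a time gives $\mathbb E\det(B-GG^\top)=f_\ell(0)$.

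Set $\epsilon=1$ in case (a) and $\epsilon=-1$ in case (b). Let $\mathcal H_j$ be the open half-line to the right of all roots $r_i$ of $f_j$ in case (a), and to the left of them in case (b). Put
$$
\phi_j=\frac{f_{j+1}}{f_j}=1-\sum_i\frac1{z-r_i},\qquad\delta=\frac{t_*}\ell,\qquad z_j=-t_*+j\delta .
$$

**Barrier step.** We show by induction that $z_j\in\mathcal H_j$ and $\epsilon(\delta\phi_j(z_j)-1)\ge0$. For $j=0$ this is the hypothesis. Assume it for $j$, and let $\chi=1/\phi_j$.

- In case (a), $\phi_j$ is increasing, concave and at least $1/\delta$ on $[z_j,\infty)$. So $\chi$ is convex there, and $z_{j+1}\in\mathcal H_j\cap\mathcal H_{j+1}$.
- In case (b), $\phi_j>1$ on $\mathcal H_j$, so $\mathcal H_j\subset\mathcal H_{j+1}$. Also $\delta\le\chi(z_j)<\min_ir_i-z_j$, so $z_{j+1}\in\mathcal H_j$. The function $\chi$ is concave on $\mathcal H_j$, being the reciprocal of a sum of reciprocals of positive affine functions.

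In both cases,
$$
\epsilon\,\delta\chi'(z_{j+1})\ge\epsilon\big(\chi(z_{j+1})-\chi(z_j)\big)\ge\epsilon\big(\chi(z_{j+1})-\delta\big).
$$
Since $\phi_{j+1}=(1+\chi')/\chi$, this is the required inequality for $j+1$.

**Descent step.** Suppose that $\epsilon(z-z_{j+1})\ge0$, so that $z\in\mathcal H_j$. We find $\eta>0$, with $\eta\ge1$ in case (a), such that
$$
\epsilon(z-\eta-z_j)\ge0,\qquad|f_{j+1}(z)|\ge|f_j(z-\eta)|\,\frac{e^{\eta-1}}\eta. \tag{A.10}
$$
Let $\eta_0=1/\phi_j(z)$. In case (a) we have $1\le\eta_0\le\delta$. So in both cases $z-\eta_0\in\mathcal H_j$. Concavity of $\log|f_j|$ on $\mathcal H_j$ gives
$$|f_j(z-\eta_0)|\le|f_j(z)|e^{1-\eta_0},$$
which is the second inequality in (A.10) for $\eta=\eta_0$. This settles case (a), and also case (b) when $z-\eta_0\le z_j$.

In the remaining case, take $\eta=z-z_j\in(\eta_0,\delta]$. The function $s\mapsto|f_j(z-s)|e^s/s$ has logarithmic derivative $\phi_j(z-s)-1/s$. The product
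$$s\phi_j(z-s)=s+\sum_i\frac s{r_i-z+s}$$
is increasing in $s$, and at $s=\eta$ it is at most $\delta\phi_j(z_j)\le1$. So the function decreases on $[\eta_0,\eta]$, and (A.10) holds.

Starting from $z=z_\ell=0$, apply (A.10) $\ell$ times, and let $t=\eta_1+\dots+\eta_\ell$. Then $t$ lies in the stated range. By the AM–GM inequality,
$$
|f_\ell(0)|\ge|f_0(-t)|\,\frac{e^{t-\ell}}{\eta_1\cdots\eta_\ell}\ge(\ell/e)^\ell e^{U(t)} .\qquad∎
$$

### A.3 Proof of Proposition 3.3

The map $M\mapsto\operatorname{tr}(I-M)^{2k}$ is convex on symmetric matrices. So (A.1) and Jensen's inequality give $R_k\ge T_k$.

For the upper bound, factor
$$I-\Gamma^{-1}\hat\Sigma=(I-\Gamma^{-1}\Lambda)(I-\Xi),\qquad\Xi=(\Gamma-\Lambda)^{-1}(\hat\Sigma-\Lambda).$$
The first factor is symmetric. Hölder's inequality for Schatten norms gives $R_k\le T_k\,\mathbb E(1+\|\Xi\|_{\rm op})^{2k}$.

By Koltchinskii and Lounici (2017, Corollary 2), for $t\ge1$ and with probability at least $1-e^{-t}$,
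$$
\|\hat\Sigma-\Lambda\|_{\rm op}\le C\|\Lambda\|_{\rm op}\max\Big\{\sqrt{\tfrac{r_\Lambda}m},\ \tfrac{r_\Lambda}m,\ \sqrt{\tfrac tm},\ \tfrac tm\Big\}.
$$
Since $\Gamma-\Lambda\succeq(\operatorname{tr}\Lambda/n)I$, on this event $k\|\Xi\|_{\rm op}\le Ct\delta$. Integrating the tail gives $\mathbb Ee^{2k\|\Xi\|_{\rm op}}\le1+C\delta$ for $\delta\le c$. ∎

### A.4 Proof of Corollary 3.4

Let $b=(m-d)/4$ and $\theta=4k/\bar\rho\le b/2$. Write $x\notin[\mu_-,\mu_+]$ as $y$ times the nearer edge. Since $\mu_+\le1+\rho$, we have $|1-x|^{2k}\le\rho^{2k}e^{\theta|y-1|}$. Lemma A.1(2) gives $J(x)\ge bh(y)$. Moreover,
$$\sup_{y>0}\big(\theta|y-1|-bh(y)\big)=-\theta-b\log(1-\theta/b)\le\theta^2/b .$$
Hence $\rho^{2k}\le F_k\le\rho^{2k}e^{\theta^2/b}$, and Theorem 3.1 gives the first claim.

The bound $\rho\ge\sqrt{d/m}$ follows from Theorem 4.1, whose proof does not use this corollary. If $\Sigma=\Lambda$ has eigenvalues $\lambda_i$, then
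$$
a_i=\frac{n}{n+1+\operatorname{tr}\Lambda/\lambda_i}<1. \tag{A.11}
$$
So $1-a_{\min}=(1+H)/(n+1+H)$, and the last claim follows from Lemma A.1(1). ∎

### A.5 Proof of Corollary 3.5

Almost surely, $\Gamma^{1/2}w_{\rm test}$ has a nonzero component in the top eigenspace of $M$. So $p_{\rm div}=\mathbb P(\mu_{\max}>2)$, and part 1 is Proposition 3.2.

As a function of $Z$, $\sqrt{\mu_{\max}}$ is Lipschitz with constant $\sqrt{a_{\max}/m}\le\sqrt{\mu_+/m}$. If $\mu_+>2$, Gaussian concentration gives
$$
\mathbb P(\mu_{\max}\le2)\;\mathbb P(\mu_{\max}\ge\mu_+)\le\exp\Big(-\frac m4\big(1-\sqrt{2/\mu_+}\big)^2\Big).
$$
The second factor is at least $K^{-C}$ by Proposition 3.2. This proves part 2.

The edge $\mu_+$ is increasing in each $a_i$ and homogeneous of degree one. So for the first claim of part 3 it suffices to treat $\Sigma=\Lambda$. By (A.11),
$$
\mu_+\le\psi(1)=1+\frac1m\sum_i\frac{n\lambda_i}{\lambda_i+\operatorname{tr}\Lambda}<1+\frac nm .
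$$
If $m\ge(1+\varepsilon)n$, then $J(2)\ge\frac m2h(2/\mu_+)\ge c\varepsilon^2m$, and Proposition 3.2 applies. ∎

### A.6 Proof of Corollary 3.6

By (A.11), $k_*=m/a_{\max}\in[m,m(d+2)]$ and $m_*=k_*a_{\min}\le m$. Thus $L\le K^C$ for $k\le3k_*$. Lemma A.1 gives
$$0.64\,a_{\min}\le\mu_-\le a_{\min},\qquad\mu_+\le1.44\,a_{\max}<1.44,\qquad J(x)\le k_*x/2\ \text{ for }x\ge1 .$$
By Theorem 3.1, it suffices to bound $F_k$.

For $k\ge3k_*$, taking $x=3$ gives $F_k\ge4^ke^{-3k_*/2}\ge2^k$. This proves part 3, and also part 1 in this range. Now let $k\le3k_*$. If $\mu_-\le1/2$, then $F_k\ge(1-\mu_-)^{2k}\ge e^{-12m_*}$. Otherwise $a_{\min}>1/2$, and $F_k\ge e^{-J(2)}\ge e^{-k_*}\ge e^{-2m_*}$.

For part 2, choose $c_1>0$ such that $h(y)\ge c_1y$ for $y\ge1.2$, and let $c_0=c_1/24$. We bound $|1-x|^{2k}e^{-J(x)}$ on four ranges.

- For $x\le\mu_-/2$, it is at most $e^{-(m-d)h(1/2)/4}$.
- For $\mu_-/2\le x\le1$, it is at most $e^{-k\mu_-}$.
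- For $1\le x\le7/4$, it is at most $(3/4)^{2k}$.
- For $x\ge7/4$, we have $J(x)\ge c_1k_*x/3$, so it is at most $e^{2kx-c_1k_*x/3}\le e^{-c_1k_*/6}$.

Each of these bounds is at most $e^{-cm_*}$. ∎

### A.7 Proof of Theorem 4.1

Let $\bar a$ be the geometric mean of the $a_i$. As functions of $\log a$, both $a/(s-a)$ on $a<s$ and $a/(a-s)$ on $a>s$ are strictly convex. By Jensen's inequality, replacing every $a_i$ by $\bar a$ lowers $\psi$ on $(a_{\max},\infty)$ and raises it on $(0,a_{\min})$. Hence
$$
\mu_+\ge\bar a(1+\sqrt\gamma)^2,\qquad\mu_-\le\bar a(1-\sqrt\gamma)^2,
$$
and both inequalities are strict unless all $a_i$ are equal. The quantity
$$\max\{\bar a(1+\sqrt\gamma)^2-1,\ 1-\bar a(1-\sqrt\gamma)^2\}$$
has its unique minimum $2\sqrt\gamma/(1+\gamma)$ at $\bar a=1/(1+\gamma)$. This proves the bound and the equality case.

Taking traces in $\Gamma=(1+\gamma)\Sigma$ determines $\operatorname{tr}\Lambda$, and solving for $\Lambda$ gives $\Lambda_*$. This matrix is positive definite exactly when $\mathsf{Hard}(\Sigma)<n+d+1$. The formula for $\mathsf{Hard}(\Lambda_*)$ follows by substitution. It exceeds $\mathsf{Hard}(\Sigma)$ exactly when $\mathsf{Hard}(\Sigma)>d$, that is, when $\Sigma$ is not a multiple of $I$. ∎
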